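\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lab}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf #1:}~}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Tight Certified Robustness\\ for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) can be protected against adversarial edge changes by flipping edges at random and reporting its most likely prediction. Wang, Jia, Cao, and Gong determined how many edge changes this defense certifies, and showed that the number is tight. Their proof, like its later refinements, applies the Neyman--Pearson Lemma to one perturbation at a time and then evaluates the resulting regions. We give a shorter proof of both results. It rests on one calculation, whose only inequality is that an intersection of two events is no more likely than either event. The calculation covers all perturbations within the attacker's budget at once. Its right-hand side is an explicit formula for the certificate, and its equality case gives tightness. We also show, by a two-bit example, that the tightness theorem has to allow randomized base classifiers.
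\end{abstract}

\section{Introduction}

GNNs are widely used to label the nodes of a graph or to label whole graphs. Their predictions can often be changed by inserting or removing a few edges~\cite{dai,zugner}. This has led to the study of \emph{certificates}, which guarantee that no attack of a given size changes a prediction.

Wang, Jia, Cao, and Gong~\cite{wang} obtained a certificate for an arbitrary GNN by \emph{randomized smoothing}~\cite{lecuyer,cohen,lee}. From bounds on the label probabilities under random edge flips, they compute a \emph{certified perturbation size} $K$. Their main result has two parts: no attack on at most $K$ edges succeeds, and the same information cannot exclude any larger attack.

The shortest earlier proof that we know combines~\cite{wang} with the work of Lee et al.~\cite{lee} and Bojchevski et al.~\cite{boj}. It starts from the Neyman--Pearson Lemma~\cite{np}. That lemma is itself easy, but it only compares two regions for one fixed perturbation. One must still evaluate the regions, check that the answer depends only on the size of the perturbation, and pass from attacks of size exactly $K$ to smaller attacks.

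We replace these four steps by one. We write the probability of an event under attack as an integral of probabilities of intersections, and we bound each intersection by the less likely of its two events. The device is classical: it is the layer-cake proof of the Hardy--Littlewood rearrangement inequality~\cite{hlp,liebloss}. Our observation is that, applied to a density ratio padded with independent factors of mean one, it yields the whole certificate. No outside result is needed, and the complete proofs are in Section~\ref{sec:proofs}.

In summary:
\begin{itemize}
\item We prove the certification and tightness theorems of~\cite{wang} from a single lemma, with the same $K$, for every base classifier, number of labels, and noise level.
\item The lemma expresses the certificate through one explicit function, so no threshold region has to be found and no vectors have to be counted.
\item The proof covers two points left implicit in~\cite{wang}: attacks of size less than $K$, and the existence of regions with prescribed probabilities.
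\end{itemize}

\section{Background}

\subsection{Node Classification and Graph Classification}
We use the model and notation of~\cite{wang}. A \emph{structure vector} $\s\in\{0,1\}^n$ records which of the $n$ node pairs open to attack are joined by an edge. Everything else is held fixed, including the node features and, in node classification, the target node. In both tasks a classifier therefore assigns to a vector in $\{0,1\}^n$ a label from a finite set $\Lab$, where $|\Lab|\ge 2$.

\subsection{Adversarial Structural Perturbation}
An attack is a vector $\delta\in\{0,1\}^n$. It replaces $\s$ by $\s\oplus\delta$, where $\oplus$ is coordinatewise addition modulo $2$. Its size $\|\delta\|_0$ is the number of edges inserted or removed.

\section{Certified Robustness}

\subsection{Randomized Smoothing with Binary Noise}
Fix $0<\beta<1$. The noise $\epsilon\in\{0,1\}^n$ has independent entries with
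\begin{equation}\label{eq:noise}
\Pr(\epsilon_i=0)=\beta,\qquad \Pr(\epsilon_i=1)=1-\beta.
\end{equation}
A \emph{base classifier} $f$ determines the \emph{smoothed classifier}
\begin{equation}\label{eq:g}
g(\s)=\argmax_{c\in\Lab}\Pr(f(\s\oplus\epsilon)=c).
\end{equation}
Let $X=\s\oplus\epsilon$ and $Y=\s\oplus\delta\oplus\epsilon$ be the noisy inputs without and with the attack. All that we know about $f$ is a label $c_A$ and numbers $\pA,\pB\in[0,1]$ with
\begin{equation}\label{eq:cond}
\Pr(f(X)=c_A)\ \ge\ \pA\ \ge\ \pB\ \ge\ \max_{c\ne c_A}\Pr(f(X)=c).
\end{equation}

A finite space need not contain a set of a prescribed probability. We therefore add a coin $V$, uniform on $[0,1)$ and independent of $\epsilon$. A \emph{region} is a measurable subset of $\{0,1\}^n\times[0,1)$, and a base classifier is a measurable map from this space to $\Lab$. We abbreviate $(X,V)\in\R$ to $X\in\R$ and $f(X,V)$ to $f(X)$, and likewise for $Y$. Ordinary subsets and deterministic classifiers are those that ignore the coin.

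\subsection{Theoretical Certification}

\subsubsection{Overview}
The attacker would like to raise the probabilities of two events: that $f$ does not output $c_A$, and that $f$ outputs a particular rival label. We exhibit a function $F_k$ such that $k$ edge changes can raise a probability $p$ to $F_k(p)$ and no further. Both theorems follow by applying this to the two events.

\subsubsection{Deriving the bound}
Put $\rho(0)=(1-\beta)/\beta$ and $\rho(1)=\beta/(1-\beta)$. Flipping a noise bit whose value is $e$ multiplies its probability by $\rho(e)$. Hence the density ratio is
\begin{equation}\label{eq:ratio}
\ell(\z):=\frac{\Pr(Y=\z)}{\Pr(X=\z)}=\prod_{i:\,\delta_i=1}\rho(z_i\oplus s_i).
\end{equation}
Note that $\mathbb{E}[\rho(\epsilon_1)]=(1-\beta)+\beta=1$. Let $\Lambda_k$ be a product of $k$ independent copies of $\rho(\epsilon_1)$, with $\Lambda_0=1$, and define the nondecreasing function
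\begin{equation}\label{eq:F}
F_k(p)=\int_0^\infty\min\{p,\ \Pr(\Lambda_k>t)\}\,dt .
\end{equation}
Call $\R$ a \emph{top region} if $\ell$ is at least as large at every point of $\R$ as at every point outside $\R$.

\begin{lemma}\label{lem}
If $\|\delta\|_0\le k$, then every region $\R$ satisfies
\[
\Pr(Y\in\R)\le F_k\big(\Pr(X\in\R)\big).
\]
Equality holds if $\|\delta\|_0=k$ and $\R$ is a top region.
\end{lemma}
\begin{proof}
See Section~\ref{sec:lem}.
\end{proof}

\subsubsection{Deriving the certified perturbation size}
We recall how $K$ is defined in~\cite{wang}. A region $\A$ is filled in increasing order of $\ell$ until $\Pr(X\in\A)=\pA$, and a region $\B$ is filled in decreasing order of $\ell$ until $\Pr(X\in\B)=\pB$. Concretely, fix a total order $\prec$ on $\{0,1\}^n$ along which $\ell$ is nondecreasing, and lay the vectors end to end by setting
\[
u(\z,v)=\Pr(X\prec\z)+v\Pr(X=\z).
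\]
Then $u(X,V)$ is uniform on $[0,1)$, and one may take
\begin{equation}\label{eq:AB}
\A=\{u<\pA\},\qquad \B=\{u\ge 1-\pB\}.
\end{equation}
A level set of $\ell$ that is only partly used is thus counted in proportion, exactly as in Equations~16 and~17 of~\cite{wang}. The certified perturbation size is
\begin{equation}\label{eq:K}
K=\max\big\{k\in\{0,\dots,n\}:\ \Pr(Y\in\A)>\Pr(Y\in\B)\text{ whenever }\|\delta\|_0=k\big\}.
\end{equation}
If no $k$ qualifies, we put $K=-1$ and nothing is certified.

However ties in $\ell$ are broken, $\B$ and the complement of $\A$ are top regions. So for every $\delta$ of size $k$, the equality case of Lemma~\ref{lem} reads
\begin{equation}\label{eq:values}
\Pr(Y\in\A)=1-F_k(1-\pA),\qquad \Pr(Y\in\B)=F_k(\pB).
\end{equation}
In other words, $K$ is the largest $k\le n$ with
\begin{equation}\label{eq:test}
F_k(1-\pA)+F_k(\pB)<1.
\end{equation}
The next two statements are Theorems~1 and~2 of~\cite{wang}.

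\begin{theorem}[Certified Perturbation Size]\label{thm:cert}
Let $f$ be any base classifier, deterministic or randomized, that satisfies Equation~\ref{eq:cond}. Then $g(\s\oplus\delta)=c_A$, without ties, for every $\delta$ with $\|\delta\|_0\le K$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:cert}.
\end{proof}

\begin{theorem}[Tightness]\label{thm:tight}
Suppose that $\pA\ge\pB$ and $\pA+\pB\le 1\le\pA+(|\Lab|-1)\,\pB$. For every $\delta$ with $\|\delta\|_0>K$, some base classifier $f^*$ satisfies Equation~\ref{eq:cond} while its smoothed classifier, at $\s\oplus\delta$, either has a tie or predicts a label other than $c_A$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:tight}.
\end{proof}

Two remarks concern the scope of these statements.
\begin{itemize}
\item The cases $\beta<1/2$, $\beta=1/2$, and $\beta>1/2$ are treated together. Theorem~\ref{thm:cert} needs neither $\pA>1/2$ nor $\pA+\pB\le1$.
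\item The tightness proof in~\cite{wang} takes for granted a partition of $\{0,1\}^n$ into sets of suitable probabilities. When that partition exists, our proof applies to it and $f^*$ is deterministic. In general $f^*$ uses the coin, and Section~\ref{sec:example} shows that the theorem would be false without it.
\end{itemize}

\subsection{Certification in Practice}
The bounds $\pA$ and $\pB$ can be estimated by sampling, as in~\cite{wang}. It remains to evaluate $F_k$. Nothing in this subsection is needed for the proofs of the theorems.

\myparatight{Computing $K$}
Let $\lambda=\max\{\rho(0),\rho(1)\}$, and let $W$ be binomial with $k$ trials and success probability $\min\{\beta,1-\beta\}$. Then $\Lambda_k$ is distributed as $\lambda^{2W-k}$. The function $\Pr(\Lambda_k>t)$ equals $1$ for $t<\lambda^{-k}$, equals $\Pr(W\ge j)$ for $\lambda^{2j-2-k}\le t<\lambda^{2j-k}$ with $1\le j\le k$, and vanishes for $t\ge\lambda^k$. Therefore
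\begin{equation}\label{eq:closed}
F_k(p)=\lambda^{-k}p+(1-\lambda^{-2})\sum_{j=1}^{k}\lambda^{2j-k}\min\{p,\ \Pr(W\ge j)\}.
\end{equation}
Checking Equation~\ref{eq:test} takes $O(k)$ arithmetic operations whatever the value of $n$, as does the greedy method of~\cite{boj} once the region probabilities are known. Applying Lemma~\ref{lem} with the budgets $k$ and $k+1$ to the top regions of an attack of size $k$ gives $F_k\le F_{k+1}$. The search for $K$ may thus stop at the first $k$ that fails.

\section{Evaluation}
The certificate is the same as in~\cite{wang}, so we report no experiments. We compare the proofs and work through one example.

\subsection{Comparison of the Proofs}
Table~\ref{tab} lists what a complete treatment has to establish and how the shortest earlier route does it. The saving does not come from abbreviating the Neyman--Pearson Lemma. That lemma bounds $\Pr(Y\in\R)$ by the probability of another region, which depends on $\delta$, and this is why the other three rows arise. Lemma~\ref{lem} bounds it by a number that depends only on $\Pr(X\in\R)$, $\beta$, and the budget. The final construction of $f^*$ is common to both routes.

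\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{The steps that Lemma~\ref{lem} replaces.}\label{tab}
\begin{tabular}{|p{0.25\textwidth}|p{0.37\textwidth}|p{0.27\textwidth}|}
\hline
\bf Task & \bf Earlier route & \bf This paper\\ \hline
Bound the label probabilities for one $\delta$ & Locate a threshold ratio and prove that the threshold region is optimal~\cite{lee,wang} & An intersection is no more likely than either event\\ \hline
Show that only $\|\delta\|_0$ matters & Reduce to canonical vectors~\cite{lee,boj}, or count~\cite{wang} & No step: $\delta$ does not occur in $F_k$\\ \hline
Cover $\|\delta\|_0<K$ & A separate fact: the worst attack uses the whole budget (stated in~\cite{boj}) & Factors of mean one in the same calculation\\ \hline
Evaluate the bounds & Find the region probabilities and accumulate them greedily~\cite{lee,boj,wang} & The bound is already a formula\\ \hline
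\end{tabular}
\end{table}

\subsection{A Two-Bit Example}\label{sec:example}
Take $n=2$, $\s=00$, $\beta=0.7$, $|\Lab|=7$, $\pA=0.49$, and $\pB=0.09$. The hypotheses of Theorem~\ref{thm:tight} hold, since $0.58\le1\le1.03$.

\myparatight{The certified perturbation size}
Equation~\ref{eq:closed} gives $F_0(p)=p$ and
\[
F_1(p)=\tfrac37p+\tfrac{40}{21}\min\{p,0.3\},\qquad
F_2(p)=\tfrac9{49}p+\tfrac{40}{49}\min\{p,0.51\}+\tfrac{40}{9}\min\{p,0.09\}.
\]
For $k=0,1,2$, the left side of Equation~\ref{eq:test} is $0.51+0.09$, $0.79+0.21$, and $0.91+0.49$, respectively. Hence $K=0$.

\myparatight{The coin is necessary}
Under $X$, the vectors $00,01,10,11$ have probabilities $0.49$, $0.21$, $0.21$, $0.09$. The first three exceed $\pB$, so a deterministic $f$ satisfying Equation~\ref{eq:cond} must label all three $c_A$. For every $\delta$ we then have $\Pr(f(Y)=c_A)\ge1-\Pr(Y=11)\ge0.51$. No attack succeeds against any such classifier, although $K=0$. Theorem~\ref{thm:tight} therefore cannot be restricted to deterministic classifiers.

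\section{Related Work}
We discuss general results first and results for graphs second.

\subsection{Non-graph Data}
Lecuyer et al.~\cite{lecuyer} certified smoothed classifiers through differential privacy. Cohen et al.~\cite{cohen} used the Neyman--Pearson Lemma to obtain the tight certificate for Gaussian noise, and the form of the worst-case classifier $f^*$ goes back to them. Lee et al.~\cite{lee} treated discrete noise and randomized classifiers by sorting regions of constant density ratio; their certificate is tight for two labels. Dvijotham et al.~\cite{dvi} and Zhang et al.~\cite{zhang} derived certificates by convex duality, which introduces multipliers to be optimized. Lyu et al.~\cite{lyu} stated a criterion of the same shape as Equation~\ref{eq:test} in terms of the trade-off functions of Dong et al.~\cite{dong}, with the trade-off function taken as given. Recent work treats the discrete problem as a fractional knapsack~\cite{chen,delattre}. Chen et al.~\cite{chen} use a $0$--$1$ knapsack for deterministic binary classifiers, and Section~\ref{sec:example} reflects the same distinction.

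The ingredients of Lemma~\ref{lem} are classical. For $\|\delta\|_0=k$ it is equivalent to an instance of the Neyman--Pearson Lemma, and we prove it by the layer-cake argument for the Hardy--Littlewood inequality~\cite[Theorem~3.4]{liebloss}. The function $F_k$ is an integrated quantile function of $\Lambda_k$. That such functions describe optimal tests is known; see Gushchin and Borzykh~\cite[Proposition~1]{gushchin}. Our padding is a form of the familiar principle that additional observations cannot make a testing problem harder~\cite{blackwell}. Our contribution is only to combine these ideas into a proof of the two theorems.

\subsection{Graph Data}
Jia et al.~\cite{jia} applied binary noise to certify community detection. Bojchevski et al.~\cite{boj} allowed different flip probabilities for edges and non-edges. They showed that $k+1$ regions suffice, and that the region probabilities are binomial when the two flip probabilities agree. The binomial law in Equation~\ref{eq:closed} and the independence from $n$ are thus due to them. Theorems~\ref{thm:cert} and~\ref{thm:tight} are due to Wang et al.~\cite{wang}, who work with $2n+1$ regions and evaluate them by counting vectors at given distances from $\s$ and $\s\oplus\delta$.

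\section{Conclusion and Future Work}
The certificate of Wang et al.\ and its tightness follow from one inequality between probabilities and its equality case. Tightness holds over randomized base classifiers and can fail over deterministic ones. It would be interesting to determine how large this gap can be as a function of $n$ and $\beta$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lem}
By Equation~\ref{eq:ratio}, $\ell(X)$ is a product of $\|\delta\|_0$ independent copies of $\rho(\epsilon_1)$. Realize $\Lambda_k$ as $\ell(X)$ times $k-\|\delta\|_0$ further copies, independent of each other and of $(X,V)$. The added factors have mean one, and $\Lambda_k=\int_0^\infty\mathbb{I}(\Lambda_k>t)\,dt$, where $\mathbb{I}$ is the indicator function. Hence
\begin{align*}
\Pr(Y\in\R)&=\mathbb{E}\big[\ell(X)\,\mathbb{I}(X\in\R)\big]
=\mathbb{E}\big[\Lambda_k\,\mathbb{I}(X\in\R)\big]
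=\int_0^\infty\Pr(X\in\R,\ \Lambda_k>t)\,dt\\
&\le\int_0^\infty\min\{\Pr(X\in\R),\ \Pr(\Lambda_k>t)\}\,dt
=F_k\big(\Pr(X\in\R)\big).
\end{align*}
Now let $\|\delta\|_0=k$, so that $\Lambda_k=\ell(X)$, and let $\R$ be a top region. For each $t$, either $\R\subseteq\{\ell>t\}$, or some point of $\R$ has $\ell\le t$ and then $\{\ell>t\}\subseteq\R$. The two events are nested, so equality holds. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{sec:cert}
Let $\|\delta\|_0\le K$ and $c\ne c_A$. Under $X$, the regions $\{f=c\}$ and $\{f\ne c_A\}$ have probabilities at most $\pB$ and $1-\pA$. Lemma~\ref{lem} and Equation~\ref{eq:test}, both with $k=K$, give
\[
\Pr(f(Y)=c)\ \le\ F_K(\pB)\ <\ 1-F_K(1-\pA)\ \le\ 1-\Pr(f(Y)\ne c_A)\ =\ \Pr(f(Y)=c_A).
\]
Thus $c_A$ is the unique most likely label. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}
Fix a label $c_B\ne c_A$. The regions in Equation~\ref{eq:AB} are disjoint because $\pA+\pB\le1$. Let $f^*$ be $c_A$ on $\A$ and $c_B$ on $\B$. The remaining values of $u$ form the interval $[\pA,1-\pB)$, whose length is at most $(|\Lab|-2)\,\pB$. Share it equally among the other $|\Lab|-2$ labels; if there are none, it is empty. Then $f^*$ satisfies Equation~\ref{eq:cond}.

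Since $k=\|\delta\|_0$ exceeds $K$, Equation~\ref{eq:test} fails for $k$. By Equation~\ref{eq:values},
\[
\Pr(f^*(Y)=c_A)=1-F_k(1-\pA)\ \le\ F_k(\pB)=\Pr(f^*(Y)=c_B),
\]
so $c_A$ is beaten or tied. This last step holds for any choice of $\A$ and $\B$ and any division of the rest that respects Equation~\ref{eq:cond}. In particular, it gives a deterministic $f^*$ whenever these regions can be chosen as ordinary subsets of $\{0,1\}^n$. \qed

\end{document}
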